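# On the Optimal Gain from Sampling Diversity in Scaling LLM Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Changing the prompt between attempts is an inexpensive way to strengthen Best-of-$N$ inference with a large language model (LLM). Wang et al. (2025) account for this with a theorem asserting that, under dispersion and fidelity hypotheses, the excess error falls by a factor linear in $N$. We determine the optimal factor and show **why** it is exponential. Our closed form is exact for all large $N$ and within a factor of two for every $N$. It requires a variance bound, which the earlier proof uses implicitly, and a corrected treatment of inputs that the baseline never solves. Counterexamples show that both repairs are needed. For a finite prompt pool we remove the variance bound and prove that cycling through the shuffled pool is minimax optimal, with a strictly larger exponent than independent sampling. Finally, we study **when** a gain survives on inputs whose dispersion tends to zero, obtaining a sharp budget multiplier and a sharp improvement of the power-law exponent.

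## 1 Introduction

Given a reliable verifier, an LLM solves more problems as it is allowed more attempts (Brown et al., 2024). Attempts made under one prompt tend to share its weaknesses, and spreading them over several prompts or configurations often helps (Zhang et al., 2024; Dalal et al., 2025; Wang et al., 2025).

The closest general account of this effect is Theorem 3.5 of Wang et al. (2025). Suppose that the log failure probability has mean absolute deviation at least $\mu$ across perturbations, and that no fixed perturbation is worse than the baseline by more than a factor $1+\epsilon$. Their theorem compares the diversified and regular failure probabilities as follows:

$$
P_{\rm div}^N\le \frac{P_{\rm reg}^N-P_{\rm reg}^\infty}{1+C_N}+P_{\rm div}^\infty,
\qquad C_N=\Omega\!\left(\frac{\mu^2N}{1+\epsilon}\right). \tag{1}
$$

Exponential convergence is known for one parametric model of perturbations (Dalal et al., 2025). There are also criteria for when mixing two known configurations helps (Jeong, 2026; Iyengar, 2026). To our knowledge, the following question has remained open: *exactly how much do dispersion and fidelity guarantee?*

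Our contributions are:

★ **The optimal factor.** With variance at most $\sigma^2$, the optimal factor is exponential in $N$, with exponent of order $\mu^2/(\mu+\sigma^2)$. We find it exactly for large $N$ and within a factor of two for all $N$ (Theorem 3.5).

★ **The optimal sampler.** On a finite pool, dispersion and fidelity alone give an exponential gain. Shuffled cycling has the best guarantee among all schedules (Theorem 4.1).

★ **The scope of (1).** As printed, (1) fails for two separate reasons. We give conditions under which it holds with an exponential $C_N$, and show that they are sharp (Corollary 5.1 and Proposition 5.2).

★ **Gains without uniform dispersion.** Scale-free hypotheses, which permit power-law scaling curves, give sharp improvements in the budget and in the power-law exponent (Theorem 5.3).

## 2 Preliminaries

**Task description.** An input $r\sim\mathcal R$ consists of an instruction and a question. The solver returns an answer, which a verifier accepts exactly when it is correct.

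**Best-of-$N$ sampling.** The solver makes $N$ attempts and fails if all of them are rejected. Attempts are independent given the input and their decoding modes.

## 3 Why the Gain from Diversity Is Exponential

This section states the main result. All proofs are in Appendix A.

**Setting.** We use the model of Wang et al. (2025). An attempt in mode $\zeta$ fails with probability $f(r,\zeta)$, and $q=\log f$.

**Hybrid diversity.** A mode is a pair $\zeta=(\eta,\xi)\sim\nu_0\times\Pi$, where $\eta$ is a base decoding configuration and $\xi$ is a perturbation. Diversified sampling draws a new mode for every attempt. Regular sampling draws $\eta$ once and uses a reference setting $\xi^0$. With $\bar f(r)=\mathbb E_\zeta f(r,\zeta)$,

$$
P_{\rm div}^N=\mathbb E_r\,\bar f(r)^N,\qquad
P_{\rm reg}^N=\mathbb E_{r,\eta}\,f(r,\eta,\xi^0)^N .
$$

The superscript $\infty$ denotes the limit in $N$. An input is *solvable* if $f(r,\zeta)<1$ for some mode, including modes that use $\xi^0$.

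**Hypotheses.** The first two are those of Wang et al. Each moment condition includes the requirement that the moment be well defined.

**Hypothesis 3.1 (Dispersion).** Every solvable $r$ satisfies $M_1(r):=\mathbb E_\eta\mathbb E_\xi|q-\mathbb E_\xi q|\ge\mu>0$.

**Hypothesis 3.2 (Fidelity).** For every perturbation $\xi$ in use and every $N\ge1$, we have $\mathbb E_{r,\eta}f(r,\eta,\xi)^N\le(1+\epsilon)P_{\rm reg}^N$.

**Hypothesis 3.3 (Bounded variance).** Every solvable $r$ satisfies $M_2(r):=\mathbb E_\eta\operatorname{Var}_\xi(q)\le\sigma^2$.

**Remark 3.4 (Intuition for Hypothesis 3.3).** This condition prevents all the dispersion from coming from perturbations that are almost never drawn. The proof of (1) applies Hoeffding's or Bernstein's inequality with constants independent of $r$, which presupposes such a bound.

**Main result.** For $0<\mu\le\sigma$, define

$$
b=\frac{2\sigma^2}{\mu},\qquad
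p=\frac{1-\sqrt{1-\mu^2/\sigma^2}}2,\qquad
\rho=1-p+pe^{-b},\qquad \gamma=-\log\rho,
$$

$$
G_N=\bigl(1-p+pe^{-Nb}\bigr)e^{\gamma N}.
$$

**Theorem 3.5 (Optimal Best-of-$N$ gain).** *Fix $0<\mu\le\sigma$ and $\epsilon\ge0$. Every instance satisfying Hypotheses 3.1–3.3 has $P_{\rm div}^\infty\le P_{\rm reg}^\infty$. Let $K_N$ be the largest number for which all such instances satisfy*

$$
P_{\rm div}^N\le\frac{(1+\epsilon)P_{\rm reg}^N-P_{\rm div}^\infty}{K_N}+P_{\rm div}^\infty. \tag{2}
$$

*(i) For every $N\ge1$, we have $G_N/2\le K_N\le G_N$.*

*(ii) There is $N_0(\mu,\sigma)$ such that $K_N=G_N$ for $N\ge N_0$. Among instances in which $\nu_0$ is a point mass, the optimal factor is $G_N$ as soon as $N\ge\rho/(1-\rho)$.*

*(iii) For every $N\ge2$, with absolute implied constants,*

$$
\log K_N=\Theta\!\left(\frac{N^2\mu^2}{1+N\mu+N\sigma^2}\right),
\qquad \gamma=\Theta\!\left(\frac{\mu^2}{\mu+\sigma^2}\right).
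$$

For bounded $\sigma$, part (iii) says that already the *logarithm* of the gain is $\Omega(\mu^2N)$. The explicit threshold in (ii) is less than $1/\gamma$, so it covers every budget at which the optimal factor exceeds $e$.

> *The proof uses fidelity only at the budget $N$, and only on average over perturbations. The guaranteed net factor $K_N/(1+\epsilon_N)$ therefore diverges exactly when the fidelity loss satisfies $1+\epsilon_N=o(e^{\gamma N})$.*

**Remark 3.6 (The baseline).** Our $P_{\rm reg}^N$ is the one in the main text of Wang et al. Their appendix also describes a baseline that redraws $\eta$. To cover it, absorb $\eta$ into the solver and impose the hypotheses on $\mathbb E_\eta f$. Some such change is necessary. For uniform bits $\eta,\xi$ and $q=-1-2\mu\mathbf 1\{\eta\ne\xi\}$, all three hypotheses hold, yet that baseline performs exactly like diversified sampling.

From here on, $B_N:=(1+\epsilon)P_{\rm reg}^N-P_{\rm div}^\infty$ denotes the numerator in (2).

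## 4 Towards Optimal Use of a Prompt Pool

Roles and instructions usually come from a short list. In this section $\nu_0$ is a point mass and $\Pi$ is uniform on $m\ge2$ prompts.

A *schedule* is a random sequence of $N$ prompts from the pool, independent of $r$. This covers rules that react to the verifier's verdicts, since only their choices after an unbroken run of rejections matter. The *gain* of a schedule is the largest $K$ such that its failure probability is at most $B_N/K+P_{\rm div}^\infty$ on every admissible instance. *Shuffled cycling* orders the pool uniformly at random and then repeats that order.

**Theorem 4.1 (Minimax schedules).** *Let the admissible instances be those satisfying Hypotheses 3.1 and 3.2. Put $c=\mu m^2/(2(m-1))$ and $\rho_m=1-(1-e^{-c})/m$.*

*(a) Shuffled cycling has the largest gain of any schedule, for every $N$. If $m$ divides $N$ and $N\mu\ge2$, this gain is*

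$$
\left(1-\frac1m+\frac{e^{-Nc}}m\right)e^{Nc/m}.
$$

*(b) The gain of independent sampling lies in $[\rho_m^{-N}/m,\ \rho_m^{-N}]$. Its exponent $-\log\rho_m$ is strictly smaller than $c/m$.*

*(c) Impose Hypothesis 3.3 as well, and fix $N$. As $m\to\infty$ through even values, no schedule has gain above $G_N+o(1)$.*

> *The exponent of cycling grows linearly with dispersion, while that of independent sampling stays below $\log\frac m{m-1}$. On very large pools, no schedule improves on $G_N$ by more than $o(1)$.*

## 5 When the Gain Persists

**Condition I: Baselines with blind spots.** Fidelity compares total errors, whereas the last step in the proof of (1) uses it to compare errors after subtracting their limits. Whether the conclusion survives depends on the baseline's convergence rate

$$
\tau=-\lim_{N\to\infty}\tfrac1N\log\bigl(P_{\rm reg}^N-P_{\rm reg}^\infty\bigr)\in[0,\infty].
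$$

A power-law baseline has $\tau=0$.

**Corollary 5.1.** *Assume Hypotheses 3.1–3.3.*

*(a) If $P_{\rm reg}^\infty=0$, the inequality in (1) holds with $1+C_N=K_N/(1+\epsilon)$.*

*(b) If $\tau<\gamma$, it holds with $1+C_N=e^{(\gamma-\tau)N-o(N)}$, whatever the value of $P_{\rm reg}^\infty$.*

*(c) For each $\tau\in(0,\infty)$, some instance with $\epsilon=0$ has*

$$
\frac{P_{\rm reg}^N-P_{\rm reg}^\infty}{P_{\rm div}^N-P_{\rm div}^\infty}
=\frac{e^{(\gamma-\tau)N}}{1+e^{-\tau N}}\qquad\text{for all }N.
$$

*Thus (b) is sharp. For $\tau\ge\gamma$, this instance violates (1) at every $N$, for any $C_N\ge0$.*

**Condition II: Unbounded variance.** Even without blind spots, dispersion and fidelity are insufficient on an infinite pool.

**Proposition 5.2.** *For every $\mu>0$, some instance satisfies Hypotheses 3.1 and 3.2 with $\epsilon=0$, has $P_{\rm reg}^\infty=P_{\rm div}^\infty=0$, and has $P_{\rm div}^N/P_{\rm reg}^N\to1$.*

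**Condition III: Vanishing dispersion.** Hypotheses 3.1–3.3 force exponential convergence. Measured curves often follow power laws, because of inputs with very small success probability (Schaeffer et al., 2025). For these inputs we measure dispersion on a relative scale. Write $a=1-f$ and $\bar a=1-\bar f$.

**Theorem 5.3 (Scale-free dispersion).** *Assume Hypothesis 3.2.*

*(a) Suppose $\mathbb E_\zeta|a-\bar a|\ge2\delta\bar a$ on every input, where $0<\delta<1$. Then, for integers $n\ge2$ and $N\ge(1-\delta)n$,*

$$
P_{\rm div}^N-P_{\rm div}^\infty\le\tfrac54B_n .
$$

*The ratio $1-\delta$ cannot be reduced, even if $5/4$ is replaced by any other constant.*

*(b) Let $\alpha,\theta>0$. Suppose $P_{\rm reg}^N=O(N^{-\alpha})$, and that every input with sufficiently small $\bar a>0$ satisfies*

$$
\mathbb E_\zeta|\log a-\mathbb E_\zeta\log a|\ge\theta\log(1/\bar a).
$$

*Then $P_{\rm div}^N=O(N^{-\alpha(1+2\theta)})$. This exponent is optimal, already for two prompts.*

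> *Constant relative dispersion multiplies the effective budget. Relative dispersion that grows with difficulty steepens the power law, and the linear factor in (1) corresponds to $2\alpha\theta=1$.*

## 6 How Large Is the Gain

Take $\mu=0.2$, $\sigma=0.25$, $\epsilon=0$ and a fixed base configuration. Then $p=0.2$, $b=0.625$ and $\gamma\approx0.0976$, and Theorem 3.5 is exact from $N=10$ onward. The table sets the unspecified constant in (1) to one. Its entries are evaluations of the formulas, not measurements on an LLM.

| $N$ | 10 | 20 | 50 | 100 |
|---|---|---|---|---|
| Linear factor $1+\mu^2N$ | 1.4 | 1.8 | 3 | 5 |
| Optimal factor $G_N$ | 2.1 | 5.6 | 105 | $1.4\times10^4$ |

With ten prompts, $\mu=0.2$ and no variance bound, the gain at $N=100$ is about $6\times10^4$ for cycling. For independent sampling it is below $1.1\times10^3$.

## 7 Additional Related Work

Dalal et al. (2025) perturb a success probability by clipped uniform noise on $[-w,w]$. They obtain failure probability at most $(1-w/4)^N$, together with an additive regret bound. Theorem 3.5 assumes no parametric law and gives an optimal multiplicative comparison with the baseline.

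Zhang et al. (2024) optimize the allocation of attempts from estimated success rates. Jeong (2026) adds an exact mixing criterion for two configurations and a maximin limit for finitely many known task types. Iyengar (2026) relates the benefit of mixing to a Gaussian copula. These results concern a specified instance, whereas ours are worst-case over all instances with given dispersion. Shah et al. (2026) use mutual information to bound the benefit of trying each of several strategies once. Li et al. (2026) correlate the decoding randomness itself, which lies outside our model.

Our proofs use classical ideas. Splitting a variable at its mean to obtain a two-point bound is due to Ben-Tal and Hochman (1972). The two-moment estimate in Lemma A.3 is a form of the bound of Bennett (1962). The logarithm of our per-input gain is a multiple of a Rényi divergence, and Sason (2016) uses a related two-point reduction under a total variation constraint. Our constraints instead concern the logarithm of the density and are averaged over $\eta$. Lemmas A.3 and A.4 handle these two differences.

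## 8 Conclusion

Dispersion, fidelity and bounded variance guarantee an exponential Best-of-$N$ gain, whose optimal value at large budgets is $G_N$. On finite pools, shuffled cycling is minimax optimal. Two quantitative points remain open: we determine $K_N$ at small budgets only within a factor of two, and our threshold $N_0$ is not explicit when the base configuration is random.

## Appendix A. Theoretical Details

### A.1 Preliminaries and Notation

**Reduction to one input.** Let $S=\{r:\bar f(r)<1\}$. Outside $S$, $f=1$ for almost every mode, and $P_{\rm div}^\infty=\mathbb P(r\notin S)$. Averaging Hypothesis 3.2 over $\xi$ gives

$$
P_{\rm div}^N-P_{\rm div}^\infty=\mathbb E_r[\mathbf 1_S\bar f^N],
\qquad \mathbb E_r[\mathbf 1_S\,\mathbb E_\zeta f^N]\le B_N. \tag{3}
$$

Under Hypothesis 3.1, every solvable input belongs to $S$. Hence $P_{\rm div}^\infty\le P_{\rm reg}^\infty$.

For a finite random variable $Z\le0$, put $R_N(Z)=\mathbb Ee^{NZ}/(\mathbb Ee^Z)^N$. By (3), a lower bound on $R_N(q(r,\cdot))$ valid for all $r\in S$ is a lower bound on $K_N$.

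**Symmetric instances.** Let the pool be $\mathbb R/\mathbb Z$ or $[m]$ with its uniform law, and let $\nu_0$ be a point mass. Take a function $F$ from the pool to $(0,1]$ with $\mathbb EF<1$.

An input consists of a uniform rotation or permutation $g$ of the pool, together with an independent coin that shows heads with probability $\epsilon/(1+\epsilon)$. Set $f(r,\xi)=F(g\xi)$. The reference $\xi^0$ is an extra setting that always succeeds on heads and copies one fixed member of the pool on tails. On every input, $q(r,\cdot)$ has the law of $\log F$. Fidelity holds with equality, and

$$
P_{\rm div}^\infty=0,\qquad B_N=\mathbb EF^N,\qquad P_{\rm div}^N=(\mathbb EF)^N. \tag{4}
$$

**Splitting at the mean.** For a nonconstant integrable $Z$, write $A=\{Z>\mathbb EZ\}$, $s=\mathbb P(A)\in(0,1)$ and $d=\frac12\mathbb E|Z-\mathbb EZ|$. Then

$$
\mathbb E[Z\mid A]=\mathbb EZ+\frac ds,\qquad
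\mathbb E[Z\mid A^c]=\mathbb EZ-\frac d{1-s}. \tag{5}
$$

**Parameters.** The function $\lambda(x)=(1-e^{-x})/x=\int_0^1e^{-tx}\,dt$ is decreasing and log-convex, with $\lambda''>0$. Since $2bp(1-p)=\mu$, we may define

$$
k:=\frac\mu2\lambda(b)=p(1-p)(1-e^{-b})=(1-p)(1-\rho). \tag{6}
$$

### A.2 A Fixed Base Configuration

For $s\in(0,1)$ and $w\in(0,1]$, let

$$
T_N(s,w)=\frac{s+(1-s)w^N}{(s+(1-s)w)^N}.
$$

**Lemma A.1.** *$T_N(s,w)$ is nonincreasing in $w$. If $s\le1/2$, then $T_N(s,w)\ge T_N(1-s,w)$.*

*Proof.* Differentiation gives

$$
-\partial_w\log T_N(s,w)=\frac{Ns(1-s)(1-w^{N-1})}{(s+(1-s)w^N)(s+(1-s)w)}\ge0.
$$

The numerator is unchanged by $s\mapsto1-s$, and the denominator is nondecreasing in $s$. Integrate from $w$ to $1$ and use $T_N(s,1)=1$. ∎

**Lemma A.2.** *Let $Z\le0$ be nonconstant and integrable. Put $u=\mathbb E[Z\mid A]$ and $X=(u-Z)\mathbf 1_{A^c}$. Then $X\ge0$, $\mathbb EX=d/s$ and $\operatorname{Var}X\le\operatorname{Var}Z$. Moreover, some $w\in(0,1)$ satisfies*

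$$
R_N(Z)\ge T_N(s,w),\qquad s+(1-s)w\le\mathbb Ee^{-X}.
$$

*Proof.* The first two claims follow from (5). The variable $u-X$ is obtained by averaging $Z$ on $A$, which cannot increase variance.

Take $w=\mathbb E[e^Z\mid A^c]/\mathbb E[e^Z\mid A]$. Jensen's inequality for the $N$th power, applied on $A$ and on $A^c$, gives $R_N(Z)\ge T_N(s,w)$. Also $\mathbb E[e^Z\mid A]\ge e^u$, so $w\le\mathbb E[e^{-X}\mid A^c]$. ∎

**Lemma A.3.** *If $Z\le0$, $\mathbb E|Z-\mathbb EZ|\ge\mu$ and $\operatorname{Var}Z\le\sigma^2$, then $R_N(Z)\ge\frac12\rho^{-N}$. If also $N\ge\rho/(1-\rho)$, then $R_N(Z)\ge G_N$.*

*Proof.* By (5) and the law of total variance,

$$
\frac{d^2}{s(1-s)}\le\operatorname{Var}Z\le\frac{b\mu}2\le bd .
$$

Thus $\mu/2\le d\le bs(1-s)$, which implies $s\in[p,1-p]$. The variable $X$ of Lemma A.2 satisfies

$$
\frac{\mathbb EX^2}{\mathbb EX}=\frac ds+\frac sd\operatorname{Var}X\le b(1-s)+bs=b.
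$$

Apply Jensen's inequality to $\lambda$ under the law with density $X/\mathbb EX$:

$$
1-\mathbb Ee^{-X}=\mathbb E[X\lambda(X)]
\ge\mathbb EX\cdot\lambda\!\left(\frac{\mathbb EX^2}{\mathbb EX}\right)\ge\frac ks .
$$

Lemma A.2 now yields $w\le w_s:=1-k/(s(1-s))$, where $w_s\in[e^{-b},1)$. Put $t=\max(s,1-s)\in[1/2,1-p]$. Since $w_t=w_s$, Lemma A.1 gives

$$
R_N(Z)\ge T_N(t,w_t)=\frac{t}{(1-k/t)^N}+\frac{(1-t)w_t^N}{(1-k/t)^N}. \tag{7}
$$

By (6), $1-k/t\le\rho$. The first term is therefore at least $\frac12\rho^{-N}$.

On $[1/2,1-p]$, the second term of (7) is a product of positive decreasing functions of $t$. The first has logarithmic derivative

$$
\frac{t-(N+1)k}{t(t-k)}.
$$

This is nonpositive throughout the interval if $(N+1)k\ge1-p$, which by (6) is equivalent to $N\ge\rho/(1-\rho)$. In that case (7) is smallest at $t=1-p$, where it equals $G_N$. ∎

### A.3 Averaging over the Base Configuration

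Regard $\rho$ as a function of $(x,v)=(\mu,\sigma^2)$ on the convex set

$$
\mathcal D=\{(x,v):x>0,\ v\ge x^2\}\cup\{(0,0)\},
$$

with $\rho(0,0)=1$.

**Lemma A.4.** *On $\mathcal D$, the function $\rho$ is concave, nonincreasing in $x$ and nondecreasing in $v$. In the interior, $\partial_x\rho<0<\partial_v\rho$ and the Hessian is negative definite.*

*Proof.* For $p\le1/2$, the generating function of the Catalan numbers gives $1/(1-p)=\sum_{j\ge0}\mathrm{Cat}_j\,(p(1-p))^j$. Substituting $p(1-p)=x^2/(4v)$ and using (6),

$$
1-\rho(x,v)=\sum_{j\ge0}\mathrm{Cat}_j\left[\frac x2\,g_j\!\left(\frac{2v}x\right)\right]^{j+1},
\qquad g_j(z)=\bigl(z^{-j}\lambda(z)\bigr)^{1/(j+1)}.
$$

Each $g_j$ is decreasing and log-convex, hence convex. The bracket is a perspective of $g_j$, so it is jointly convex. It increases in $x$ and decreases in $v$. Being homogeneous of degree one, it remains convex when given the value zero at the origin. Taking powers and summing proves the first assertion.

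The term $j=0$ has strictly signed partial derivatives. Since $\lambda''>0$, its Hessian vanishes only in the radial direction. The term $j=1$ is positive and homogeneous of degree two, so its second derivative in that direction is positive. The remainder of the series is convex, and it is smooth in the interior because $\rho$ is. The strict assertions follow. ∎

Now fix $r\in S$ and $N\ge2$, and write $R=R_N(q(r,\cdot))$. For each $\eta$, let $y_\eta\in\mathcal D$ be the mean absolute deviation and the variance of $q(r,\eta,\cdot)$. Thus $\mathbb Ey_\eta=(M_1,M_2)$. Put

$$
H_\eta=R_N(q(r,\eta,\cdot))^{-1/(N-1)}.
$$

We have $\mathbb E_\xi f=(\mathbb E_\xi f^N)^{1/N}H_\eta^{(N-1)/N}$. Hölder's inequality in $\eta$ gives the first bound below, and Lemma A.3 gives the second:

$$
R^{-1/(N-1)}\le\mathbb E_\eta H_\eta,
\qquad H_\eta\le2^{1/(N-1)}\rho(y_\eta). \tag{8}
$$

The second bound also holds when $y_\eta=(0,0)$, since then $H_\eta=1$.

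### A.4 Proof of the Main Theorem

**Upper bound.** Take the symmetric instance with $F=e^{-b}$ on an arc of measure $p$ and $F=1$ elsewhere. It has $M_1=2bp(1-p)=\mu$ and $M_2=b^2p(1-p)=\sigma^2$. By (4), $K_N\le G_N$. In this instance $\nu_0$ is a point mass.

**Part (i).** For $N=1$, both $R$ and $G_1$ equal one. Let $N\ge2$ and $y_0=(\mu,\sigma^2)$. Lemma A.4 gives $\mathbb E\rho(y_\eta)\le\rho(M_1,M_2)\le\rho(y_0)$. By (8),

$$
R\ge\tfrac12\rho^{-(N-1)}\ge\tfrac12G_N, \tag{9}
$$

where the last step uses $1-p+pe^{-Nb}\le\rho$.

**Part (ii).** The point-mass case is Lemma A.3.

If $\mu=\sigma$, write $y_\eta=(x_\eta,v_\eta)$. The chain

$$
\mu^2\le(\mathbb Ex_\eta)^2\le\mathbb Ex_\eta^2\le\mathbb Ev_\eta\le\mu^2
$$

forces $y_\eta=y_0$ almost surely. Lemma A.3 and the first bound in (8) then finish the proof.

Suppose $\mu<\sigma$, and choose a closed ball $U$ centered at $y_0$ in the interior of $\mathcal D$. Regard $h_N=G_N^{-1/(N-1)}$ as a function on $U$. Then

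$$
\log h_N-\log\rho=\frac1{N-1}\log\frac{\rho}{1-p+pe^{-Nb}}.
$$

Since $b$ is bounded away from zero on $U$, it follows that $h_N\to\rho$ in $C^2(U)$. Let $\ell_N$ and $\ell$ be the tangent planes of $h_N$ and $\rho$ at $y_0$. We claim that $H_\eta\le\ell_N(y_\eta)$ once $N$ exceeds a threshold depending only on $y_0$.

*Case $y_\eta\in U$.* For large $N$, Lemma A.4 makes $h_N$ concave on $U$, and $N\ge\rho/(1-\rho)$ throughout $U$. Lemma A.3 gives $H_\eta\le h_N(y_\eta)\le\ell_N(y_\eta)$.

*Case $y_\eta\notin U$.* The function $\ell-\rho$ is convex, zero at $y_0$ and positive on $\partial U$. Hence $\ell(y)-\rho(y)\ge\kappa|y-y_0|$ on $\mathcal D\setminus U$, for some $\kappa>0$. On this set, both $|\ell_N(y)-\ell(y)|$ and $2^{1/(N-1)}-1$ are at most $o(1)|y-y_0|$, uniformly in $y$. The claim follows from the second bound in (8) and $\rho\le1$.

For large $N$, the plane $\ell_N$ decreases in $x$ and increases in $v$, by Lemma A.4. Therefore

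$$
R^{-1/(N-1)}\le\mathbb E\ell_N(y_\eta)=\ell_N(M_1,M_2)\le\ell_N(y_0)=G_N^{-1/(N-1)},
$$

which says that $R\ge G_N$.

**Part (iii).** All implied constants here are absolute. We have $\rho\ge1/2$, $k\le1-\rho\le2k$ and $1/(1+b)\le\lambda(b)\le2/(1+b)$. Thus $\gamma\asymp k\asymp\mu^2/(\mu+\sigma^2)$, and

$$
\Lambda:=\frac{N^2\mu^2}{1+N\mu+N\sigma^2}\asymp\min(N^2\mu^2,N\gamma).
$$

For the upper bound, $K_N\le G_N\le e^{\gamma N}$. The extremal instance with variance $\mu^2$ is also admissible, and it gives

$$
K_N\le\frac{\cosh(N\mu)}{\cosh^N\mu}\le e^{N^2\mu^2/2}.
$$

For the lower bound, first suppose $N\gamma\ge4$. Then (9) gives $\log K_N\ge N\gamma/2-\log2\ge N\gamma/4$.

If $N\gamma<4$, then $\Lambda=O(1)$, so it suffices to prove $R-1\gtrsim\Lambda$. Put

$$
W=q-\log\bar f,\qquad \phi(z)=e^{Nz}-1-N(e^z-1),\qquad \psi(t)=\min(N^2t^2,Nt,N).
$$

Since $\mathbb Ee^W=1$, we have $R-1=\mathbb E\phi(W)$. The derivative $\phi'(z)=Ne^z(e^{(N-1)z}-1)$ has the sign of $z$. For $|z|\le1$, it satisfies

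$$
|\phi'(z)|\ge\frac Ne\bigl(1-e^{-N|z|/2}\bigr)\gtrsim N\min(N|z|,1).
$$

Integrating, and using monotonicity for $|z|>1$, gives $\phi(z)\gtrsim\psi(|z|)$.

Let $W'$ use the same $\eta$ and an independent perturbation, and put $D=|W-W'|$. Then $\mathbb ED\ge\mu$ by Jensen's inequality, and $\mathbb ED^2\le2\sigma^2$. Since $\psi$ is nondecreasing and $\psi(2t)\le4\psi(t)$, we have $\mathbb E\psi(D)\le8\,\mathbb E\psi(|W|)$. Finally, $t^2\le\psi(t)(N^{-2}+t/N+t^2/N)$, so Cauchy–Schwarz gives

$$
\mathbb E\psi(D)\ge\frac{(\mathbb ED)^2}{N^{-2}+\mathbb ED/N+2\sigma^2/N}
\ge\frac{N^2\mu^2}{1+N\mu+2N\sigma^2}\ge\frac\Lambda2 .
$$

This completes the proof of Theorem 3.5. ∎

### A.5 Additional Proofs

#### A.5.1 Proof of Theorem 4.1

**(a)** For $F\in(0,1]^m$ and a count vector $\mathbf n$ with sum $N$, define

$$
\Phi_{\mathbf n}(F)=\frac1{m!}\sum_{g}\prod_{i=1}^mF(g(i))^{n_i},
$$

where $g$ ranges over permutations of $[m]$. Muirhead's inequality states that $\Phi_{\mathbf n}\ge\Phi_{\mathbf n'}$ whenever $\mathbf n$ majorizes $\mathbf n'$ (Hardy et al., 1952, Theorem 45). Every count vector majorizes the balanced vector $\mathbf n^*$, whose entries differ by at most one.

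Let $\Gamma$ be the infimum of $\mathbb EF^N/\Phi_{\mathbf n^*}(F)$ over all $F$ whose logarithm has mean absolute deviation at least $\mu$. On an input with failure vector $F$, shuffled cycling fails with probability $\Phi_{\mathbf n^*}(F)$. By (3), its gain is at least $\Gamma$.

On the symmetric instance built from $F$, any schedule fails with probability $\mathbb E\Phi_{\mathbf n}(F)\ge\Phi_{\mathbf n^*}(F)$, where $\mathbf n$ is its random count vector. By (4), its gain is at most $\Gamma$.

Now let $m$ divide $N$, and put $Z=\log F$ and $y=N\mu/2\ge1$. Then $\Phi_{\mathbf n^*}(F)=e^{N\mathbb EZ}$. By (5), Jensen's inequality and monotonicity in $d$,

$$
\mathbb Ee^{N(Z-\mathbb EZ)}\ge se^{Nd/s}+(1-s)e^{-Nd/(1-s)}\ge se^{y/s}+(1-s)e^{-y/(1-s)}.
$$

Because $y\ge1$, both final terms decrease in $s\in(0,1)$. Substituting the largest possible value $s=1-1/m$ gives the stated expression. Equality holds for $F^*=(1,\dots,1,e^{-c})$.

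**(b)** The variable $X$ of Lemma A.2 satisfies $\sum_iX_i=md/s\ge c$. Subadditivity of $1-e^{-x}$ gives $\mathbb Ee^{-X}\le\rho_m$. Lemma A.2 then yields

$$
R_N(Z)\ge s\rho_m^{-N}\ge\rho_m^{-N}/m.
$$

The symmetric instance built from $F^*$ gives the upper bound, since $\mathbb EF^*=\rho_m$. Strict convexity of the exponential gives $\rho_m>e^{-c/m}$.

**(c)** Put $p_m=\lceil pm\rceil/m\in[p,1/2]$ and $b_m=\mu/(2p_m(1-p_m))$. Let $F=e^{-b_m}$ on $mp_m$ prompts and $F=1$ on the others. The resulting symmetric instance has $M_1=\mu$ and $M_2\le\sigma^2$, and $B_N\to1-p+pe^{-Nb}$.

A schedule uses at most $N$ distinct prompts. Under the random permutation, the indicators that these prompts receive the value $e^{-b_m}$ converge in total variation to independent Bernoulli$(p)$ variables, uniformly in the choice of prompts. Given its counts $\mathbf n$, the schedule therefore fails with probability at least

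$$
\prod_i\bigl(1-p+pe^{-n_ib}\bigr)-o(1)\ge\rho^N-o(1),
$$

by Jensen's inequality. Dividing $B_N$ by this bound proves the claim. ∎

#### A.5.2 Proof of Corollary 5.1

Write $f_0=f(r,\eta,\xi^0)$. The limit defining $\tau$ exists because $(P_{\rm reg}^N-P_{\rm reg}^\infty)^{1/N}$ is the $L^N$ norm of $f_0\mathbf 1\{f_0<1\}$.

Part (a) is (2) with both limits zero. For (b), Theorem 3.5(i) gives $P_{\rm div}^N-P_{\rm div}^\infty\le4(1+\epsilon)e^{-\gamma N}$, while $P_{\rm reg}^N-P_{\rm reg}^\infty=e^{-\tau N+o(N)}$.

For (c), let $r$ be a uniform bit, $\xi\sim\mathrm{Bernoulli}(p)$, $\xi^0=0$ and $q=-\tau r-b\xi$. Then $M_1=\mu$ and $M_2=\sigma^2$. Neither prompt is worse than the reference on either input, so fidelity holds with $\epsilon=0$. The claim follows from

$$
P_{\rm reg}^N=\tfrac12(1+e^{-\tau N}),\qquad P_{\rm div}^N=\rho^NP_{\rm reg}^N. \qquad\blacksquare
$$

#### A.5.3 Proof of Proposition 5.2

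Let $r$ be exponential with mean one, let $\xi$ be uniform on $[0,1]$, and take $\xi^0=1$. Put $\pi_r=\min(r^2,1/2)$ and

$$
q(r,\xi)=-r-\frac{\mu}{2\pi_r(1-\pi_r)}\mathbf 1\{\xi<\pi_r\}.
$$

Then $M_1=\mu$, and no perturbation is worse than the reference. We have $P_{\rm div}^N\le P_{\rm reg}^N=1/(N+1)$. By Bernoulli's inequality,

$$
P_{\rm div}^N\ge\mathbb E\bigl[e^{-Nr}(1-Nr^2)\bigr]=\frac1{N+1}-\frac{2N}{(N+1)^3}.
$$

The ratio of the two failure probabilities therefore tends to one. ∎

#### A.5.4 Proof of Theorem 5.3

**(a)** Fix $r\in S$ and split $f$ at its mean, so that $d\ge\delta\bar a$. The positive weight $J=1+\mathbf 1_A-s$ satisfies

$$
\mathbb EJ=1,\qquad \mathbb EJ^2=1+s(1-s)\le\tfrac54,\qquad \mathbb E[Jf]=\bar f+d.
$$

Apply Hölder's inequality, and then Jensen's inequality to $J^{1/(n-1)}$ under the law with density $J$:

$$
(\bar f+d)^n\le\bigl(\mathbb EJ^{n/(n-1)}\bigr)^{n-1}\,\mathbb Ef^n\le\mathbb EJ^2\;\mathbb Ef^n\le\tfrac54\,\mathbb Ef^n.
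$$

Also $\bar f+d\ge1-(1-\delta)\bar a\ge\bar f^{\,1-\delta}$. Thus $\bar f^N\le\frac54\mathbb E_\zeta f^n$, and (3) proves the bound.

For sharpness, take $0<\kappa<1-\delta$ and choose $s\in(\delta,1)$ with $1-\delta/s>\kappa$. Use a symmetric instance in which the success probability is $\bar a(1-\delta/s)$ with probability $s$, and $\bar a(1+\delta/(1-s))$ otherwise. Its mean absolute deviation is $2\delta\bar a$. For small enough $\bar a$, both values lie in $(0,1)$ and

$$
\max F=1-\bar a(1-\delta/s)<(1-\bar a)^\kappa .
$$

By (4), $P_{\rm div}^{\lceil\kappa n\rceil}/B_n\to\infty$.

**(b)** Put $\beta=1+2\theta$. Fidelity gives $\mathbb E_{r,\zeta}(1-a)^n=O(n^{-\alpha})$. For small $y$, take $n=\lfloor1/(2y)\rfloor$, so that $(1-y)^n\ge1/2$. After enlarging the constant to cover the remaining $y$, we obtain

$$
\mathbb P_{r,\zeta}(a\le y)\le Cy^\alpha\qquad\text{for all }y>0. \tag{10}
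$$

In particular, $\bar a>0$ almost surely.

Fix an input with $\bar a$ small enough that the hypothesis applies and $L:=\log(1/\bar a)\ge1/\theta$. Split $Y=\log a$ at its mean. Jensen's inequality gives $\mathbb E[Y\mid A]\le\log(\bar a/s)=-L-\log s$. By (5),

$$
\mathbb E[Y\mid A]-\mathbb E[Y\mid A^c]\ge\frac{\theta L}{2s(1-s)}\ge2\theta L+\frac1{2s(1-s)}-2.
$$

The last step uses $\theta L\ge1$ and $1/(2s(1-s))\ge2$. Since $\log s+1/(2s)\ge1-\log2>0$, it follows that

$$
2-\beta L-\mathbb E[Y\mid A^c]\ge\log s+\frac1{2s}+\frac1{2(1-s)}\ge\frac1{2(1-s)}.
$$

Multiplying by $1-s$ shows that $\mathbb E_\zeta\log_+(e^2\bar a^\beta/a)\ge1/2$, where $\log_+=\max(\log,0)$. For small $x$, (10) now gives

$$
\mathbb P(\bar a\le x)\le2\,\mathbb E_{r,\zeta}\log_+\frac{e^2x^\beta}{a}
=2\int_0^\infty\mathbb P\bigl(a<e^{2-t}x^\beta\bigr)\,dt=O(x^{\alpha\beta}).
$$

With a larger constant, this bound on $\mathbb P(\bar a\le x)$ holds for all $x>0$. Hence

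$$
P_{\rm div}^N\le\mathbb Ee^{-N\bar a}=\int_0^\infty e^{-t}\,\mathbb P(\bar a\le t/N)\,dt=O(N^{-\alpha\beta}).
$$

For sharpness, let $r\in(0,1/2]$ have distribution function $(2t)^{\alpha\beta}$. Take two equally weighted prompts with success probabilities $r^\beta$ and $2r$, and let the first be the reference. Fidelity holds with $\epsilon=0$, and $r\le\bar a\le2r$. The mean absolute deviation of $\log a$ is

$$
\tfrac12\log(2r^{-2\theta})\ge\theta\log(1/\bar a).
$$

Integrating over $r$ gives $P_{\rm reg}^N=\Theta(N^{-\alpha})$ and $P_{\rm div}^N=\Theta(N^{-\alpha\beta})$. ∎
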